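# The value of a signal in the stochastic single resource service-provision problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic single resource service-provision problem, services are installed before demand is known, and installation uses the same capacity as meeting demand. We ask what share of the profit under perfect information can be guaranteed if the provider first receives a best possible signal of a given number of bits.

Suppose that all $n$ services fit on the resource together. Without a signal the worst-case share is $1/4$. We show that one bit raises it to exactly $1/2$, and that no fixed number of further bits raises it at all. For small $\epsilon$ and large $n$, a share of $1/(2-\epsilon)$ takes $\Theta(\epsilon^3n)$ bits.

If the installation requirements may add up to $\rho\ge1$ times the capacity, the worst-case share tends to $1/(\rho+1)$ as the number of signal values grows. As $\rho\to\infty$, signals with one, two, three, four and five values attain the fractions $1/4$, $1/2$, $\sqrt2/2$, $\sqrt3/2$ and $1$ of this limit.

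**Keywords:** service-provision; stochastic integer programming; value of information; finite adaptability; worst-case analysis

## 1 Introduction

A provider has one resource and a catalogue of services. A service earns profit only if it has been installed, and the capacity spent on installing it is no longer available for requests. The provider chooses what to install knowing only the distribution of demand. Installing little risks missing the demand, while installing much leaves no room to meet it.

This model is due to Dye, Stougie and Tomasgard [8]. They proved it strongly NP-hard and gave a heuristic with performance ratio $5+2\sqrt3$ for instances in which all services can be installed together. In their telecommunication application, an ambiguous signal announces a peak in demand just early enough to reconfigure the resource. Their model starts after this signal has arrived.

We ask how much the signal is worth, and how detailed it has to be. A signal with $m$ values lets the provider choose among $m$ configurations. We compare the profit from the best such signal with the wait-and-see profit, which is earned when demand is known before installation (see e.g. [2]). Our negative results therefore hold for every signal. Our positive results identify a signal worth having, but do not claim that a given forecast supplies it.

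When all services fit, the first bit halves the worst-case ratio, from 4 to 2. The two configurations it chooses between can be the two sides of a random partition of the services, drawn without looking at demands or profits. Further progress is expensive. With $K$ scenarios, a ratio of $2-\epsilon$ needs at least $\epsilon^3K/80$ signal values in the worst case, so the signal must be almost as long as the name of the scenario. In terms of the number $n$ of services, order $\epsilon^3n$ bits are necessary and sufficient, for small $\epsilon$ and large $n$.

Choosing among a few prepared solutions has been studied as segmentation [10] and as finite adaptability [1]. Complexity results, algorithms and general bounds for stochastic versions are in [4, 6, 11]. Dughmi, Immorlica and Roth [7] study signals of bounded length in auctions, and observe a general bound that here gives the share $m/K$ for $m\le K$. We know of no earlier analysis of signals for the service-provision problem.

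Two results elsewhere are close in form to ours. For the online knapsack problem with profits equal to sizes, Böckenhauer et al. [3] show that one bit of advice gives ratio 2, and that improving on it takes logarithmically many bits. Their uncertainty concerns items yet to arrive, and there is no installation stage. Feige, Mirrokni and Vondrák [9] show that a random set attains a quarter of the maximum of a nonnegative submodular function, and that exceeding one half by a constant takes exponentially many queries. Their first result implies our bound without a signal. The one-bit theorem is false for general submodular functions, as we explain after its proof.

Section 2 defines the quantities studied. Section 3 proves the one-bit theorem, and Section 4 determines the cost of improving on it. Section 5 treats instances in which the services do not all fit.

## 2 A mathematical formulation

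Let $N=\{1,\dots,n\}$ be the set of services, and scale the capacity to 1. Service $j$ has installation requirement $r_j\ge0$ and earns $q_j\ge0$ per unit of demand met. The demand vector $\delta\ge0$ is random, with $K$ scenarios. For a vector $a$ we write $a(S)=\sum_{j\in S}a_j$.

A *configuration* is a set $S\subseteq N$ of installed services. Its profit under demand $\delta$ is

$$Q(S,\delta)=\max\Big\{\sum_{j\in S}q_jx_j \;\Big|\; x(S)\le 1-r(S),\ \ 0\le x_j\le\delta_j\Big\}.$$

If $r(S)>1$ we put $Q(S,\delta)=0$, so such a set can always be replaced by the empty set. Define

$$\pi^m=\max_{S_1,\dots,S_m}E\Big[\max_i Q(S_i,\delta)\Big],\qquad \pi^{\rm WS}=E\Big[\max_S Q(S,\delta)\Big].$$

Then $\pi^1$ is the optimal value of the problem in [8]. A *signal* is a random variable, jointly distributed with $\delta$, that is observed before installation. No signal with $m$ values earns more than $\pi^m$, and the signal that names the best of $m$ optimal configurations earns exactly $\pi^m$. We say that it has $\log_2m$ bits.

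For $\rho\ge1$, let $\Gamma_m(\rho)$ be the supremum of $\pi^{\rm WS}/\pi^m$ over all instances with $r(N)\le\rho$ and $\pi^{\rm WS}>0$. Sections 3 and 4 concern the class singled out in [8].

**Assumption 1** *All services fit together: $r(N)\le1$.*

Our guarantees are proved for one demand vector at a time, with the following notation. For fixed $\delta$, let $T$ be a best configuration and $x$ an optimal allocation for it, with $x_j=0$ outside $T$. Put

$$w=\sum_jq_jx_j,\qquad c=1-r(T).$$

We may suppose $w>0$, so that $0<x(T)\le c$. Assumption 1 gives

$$r(N\setminus T)\le c. \tag{1}$$

Suppose that random configurations $S_1,\dots,S_m$, drawn independently of $\delta$, satisfy $E[\max_iQ(S_i,\delta)]\ge\alpha w$ for every $\delta$. Averaging over $\delta$ then gives $\pi^m\ge\alpha\pi^{\rm WS}$.

## 3 The first bit

Throughout this section, $P$ is a random set containing each service independently with probability $1/2$.

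### 3.1 The bound without a signal

**Proposition 1** *Under Assumption 1, $\pi^{\rm WS}\le4\pi^1$, and this ratio is tight.*

**Proof** Fix $\delta$. Installing $P$ leaves capacity at least $\lambda c$, where $\lambda=1-r(P\setminus T)/c$. By (1), $0\le\lambda\le1$ and $E[\lambda]\ge1/2$. Allocate $\lambda x_j$ to each $j\in P\cap T$. Since $\lambda$ is independent of $P\cap T$, the expected profit is at least $w/4$.

For tightness we use an instance of the type given in [8]. Let $r_j=1/n$ and $q_j=1$. One uniformly chosen service has demand 1, and the others have none. Then $\pi^{\rm WS}=1-1/n$, while a configuration of $yn$ services earns $y(1-y)\le1/4$. $\square$

### 3.2 A random partition

We now let one bit choose between $P$ and $N\setminus P$. Splitting the installation requirements evenly is not enough to secure half the profit. Take $r=(0,0,\frac12,\frac12)$, $\delta=(1,\eta,0,0)$, $q_1=2$ and $q_2=1/\eta$, with $\eta$ small. Then $w=3-2\eta$, but both $\{1,3\}$ and $\{2,4\}$ earn only 1. The next lemma shows that such partitions are compensated by others.

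**Lemma 1** *Two bins have capacities $C\ge D\ge0$. Items of sizes $x_1,\dots,x_t\ge0$, with total size at most $C+D$, are assigned to the bins independently and uniformly, overflow being allowed. Select the first bin if its load is at least $D$, and the second bin otherwise. Let $Y_\ell$ be the minimum of the capacity of the selected bin and its load from items $1,\dots,\ell$. Then*

$$E[Y_\ell]\ge\tfrac12(x_1+\dots+x_\ell),\qquad \ell=1,\dots,t.$$

Notice that the rule compares the load of the first bin with the capacity of the second, and that it does not depend on $\ell$.

**Proof** Pair each assignment with the one obtained by moving each of the items $1,\dots,\ell$ to the other bin. Fix a pair. Let $a\le b$ be the loads that these items put in the two bins, and let $Z$ be the load that the later items put in the first bin. The first bin has load $a+Z$ in one member of the pair and $b+Z$ in the other. It suffices to show that the two values of $Y_\ell$ add up to at least $a+b$.

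If $b+Z<D$, the second bin is selected both times. As $a\le b<D$, the values are $b$ and $a$.

If $a+Z\ge D$, the first bin is selected both times. From $a+b+Z\le C+D$ we get $b\le C$, so the values are $a$ and $b$.

If $a+Z<D\le b+Z$, the bin holding the load $b$ is selected both times. The values are $\min\{b,D\}$ and $\min\{b,C\}$. When $b\le C$, the first is at least $a$ and the second equals $b$. When $b>C$, their sum is $D+C\ge a+b$. $\square$

**Theorem 1** *Under Assumption 1, every demand vector $\delta$ satisfies*

$$E\big[\max\{Q(P,\delta),\,Q(N\setminus P,\delta)\}\big]\ \ge\ \tfrac12\max_SQ(S,\delta).$$

*In particular, $\pi^{\rm WS}\le2\pi^2$.*

**Proof** Condition on $P\setminus T$. However $T$ is divided, the two configurations leave capacities at least

$$c-r(P\setminus T)\qquad\text{and}\qquad c-r(N\setminus(P\cup T)).$$

By (1), these numbers are nonnegative and their sum is at least $c\ge x(T)$. Call the larger one $C$ and the smaller one $D$.

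Number the services of $T$ so that $q_1\ge\dots\ge q_t$, put $q_{t+1}=0$ and $Y_0=0$, and apply Lemma 1. In the selected configuration, allocate $Y_\ell-Y_{\ell-1}$ to service $\ell$. This amount lies in $[0,x_\ell]$ and is zero if $\ell$ is not installed. The total $Y_t$ fits in the capacity left. The expected profit is

$$E\Big[\sum_{\ell=1}^t(q_\ell-q_{\ell+1})Y_\ell\Big]\ \ge\ \frac12\sum_{\ell=1}^t(q_\ell-q_{\ell+1})(x_1+\dots+x_\ell)=\frac w2.\qquad\square$$

The partition uses no data, so the theorem also holds for continuous distributions and for random profits.

To compare with [9], sort all services by non-increasing profit and put $q_{n+1}=0$. Under Assumption 1,

$$Q(S,\delta)=\sum_{\ell=1}^n(q_\ell-q_{\ell+1})\Big(\min\big\{\delta(S\cap\{1,\dots,\ell\})+r(S),\,1\big\}-r(S)\Big).$$

This is nonnegative and submodular in $S$, so the upper bound in Proposition 1 also follows from [9]. Submodularity does not give Theorem 1. For the cut function of a large balanced complete bipartite graph, with all arcs directed from one side to the other, both $P$ and its complement almost always earn about a quarter of the maximum.

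## 4 Further bits

### 4.1 Lower bounds

The difficult instances spread each peak over many services, which still form a small part of the catalogue. Take $q_j=1$ and $r_j=\rho/n$ for all $j$. For a configuration $S$ of $yn$ services, with $\rho y\le1$, put $\Delta(S)=\delta(S)-y$. Then

$$Q(S,\delta)=\min\{\delta(S),1-\rho y\}\le\min\{y,1-\rho y\}+\Delta(S)^+. \tag{2}$$

For integers $d>\rho$ and $K\ge1$, define the *spread instance* as follows. Its services are the $n=d^K$ vectors $j\in\{1,\dots,d\}^K$, and it has $K$ equally likely scenarios. In scenario $k$, service $j$ has demand $d/n$ if $j_k=1$, and none otherwise.

**Lemma 2** *In the spread instance, $\pi^{\rm WS}\ge1-\rho/d$, and any $m$ configurations satisfy*

$$E\Big[\max_i\Delta(S_i)^+\Big]\le\tfrac12\sqrt{md/K}.$$

**Proof** Total demand is 1 in each scenario. Installing just the services with positive demand leaves capacity $1-\rho/d$, which proves the first claim.

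Give $N$ the uniform probability measure. The functions $\phi_k(j)=d\cdot\mathbf 1[j_k=1]-1$ are orthogonal, with mean zero and squared norm $d-1$. In scenario $k$, $\Delta(S)$ is the inner product of $\phi_k$ with $\mathbf 1_S-y$. Bessel's inequality gives

$$K\,E[\Delta(S)^2]\le(d-1)\,y(1-y)\le d/4.$$

Finally, $E[\max_i|\Delta(S_i)|]\le\big(\sum_iE[\Delta(S_i)^2]\big)^{1/2}$. $\square$

**Theorem 2** *Let $0<\epsilon\le1$ and $m<\epsilon^3K/80$. Some instance with $K$ scenarios satisfies Assumption 1 and has $\pi^{\rm WS}>(2-\epsilon)\pi^m$.*

**Proof** Take the spread instance with $\rho=1$ and $d=\lceil4/\epsilon\rceil\le5/\epsilon$. By (2) and Lemma 2,

$$\frac{\pi^{\rm WS}}{\pi^m}\ge\frac{2(1-1/d)}{1+\sqrt{md/K}}\ge2-\frac2d-2\sqrt{\frac{md}K}>2-\epsilon.\qquad\square$$

Together with Section 3, this determines the worst-case ratio for every $m$.

**Corollary 1** *$\Gamma_1(1)=4$, and $\Gamma_m(1)=2$ for every $m\ge2$.*

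Next we fix the number of services and leave the number of scenarios free. The proof uses concentration, as does the query lower bound in [9].

**Theorem 3** *For all $n\ge2$ and $m\ge2$, some instance with $n$ services satisfies Assumption 1 and has*

$$\frac{\pi^{\rm WS}}{\pi^m}\ge2-12\Big(\frac{\ln(m+1)}n\Big)^{1/3}.$$

**Proof** Define $h$ by $h^3n=\ln(m+1)$. The ratio is always at least 1, so we may assume $h\le1/12$. Take $q_j=1$, $r_j=1/n$ and $\delta_j=\xi_j/(hn)$, where the $\xi_j$ are independent zero-one variables with mean $h$.

Total demand $\delta(N)$ has mean 1 and variance at most $1/(hn)\le h^2$, because $h^3n\ge1$. Installing the services with positive demand earns

$$\min\{\delta(N),\,1-h\delta(N)\}\ge1-|\delta(N)-1|-h\delta(N).$$

Hence $\pi^{\rm WS}\ge1-2h$.

Since $E[e^{h(\xi_j-h)}]\le e^{h(e^h-1-h)}\le e^{h^3}$, every configuration satisfies $E[e^{h^2n\Delta(S)}]\le e^{h^3n}=m+1$. Jensen's inequality gives

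$$E\Big[\max_i\Delta(S_i)^+\Big]\le\frac{\ln(1+m(m+1))}{h^2n}\le2h.$$

By (2), $\pi^m\le\frac12+2h$. The ratio is therefore at least $2(1-2h)/(1+4h)\ge2-12h$. $\square$

### 4.2 A matching upper bound

The exponent $1/3$ in Theorem 3 is correct for arbitrary profits and installation requirements. There are two ways to gain on one half. If the wait-and-see solution spends a noticeable part of the capacity on installation, it serves less demand, and we can afford to install slightly more than half of the services. Otherwise it contains only $O(\epsilon n)$ services that are expensive to install. Biasing each of these by $O(\epsilon)$ costs $O(\epsilon^2)$ bits. We turn this into a proof with a random codebook, as in rate-distortion theory [5].

**Theorem 4** *Let $0<\epsilon\le1/32$. Under Assumption 1, $\pi^{\rm WS}\le(2-\epsilon)\pi^m$ whenever*

$$\ln m\ge11000\,\epsilon^3n+13\,\epsilon^{-2}\ln(n+1).$$

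**Proof** Put $\gamma=\epsilon^2/4$, $y=\frac12+2\epsilon$ and $y'=\frac12-8\epsilon$. Order the services by non-increasing $r_j$.

*Patterns.* Fix $\delta$, with $T,x,w,c$ as in Section 2, and define

$$L=\{j\mid r_j>\gamma c\},\qquad H=\{j\in T\mid x_j>\gamma c\ \text{ or }\ q_jx_j>\gamma w\},$$

$$F=(L\cap T)\cup H,\qquad X=L\setminus T,\qquad N'=N\setminus(F\cup X).$$

Let $s'=1-r(F)$ and $A=r(T\cap N')/s'$. Then $r(N')\le s'$ and $c=(1-A)s'$. Put

$$U=\begin{cases}\emptyset&\text{if }A\ge10\epsilon,\\ \{j\in N'\mid r_j>s'/(2n)\}&\text{if }A<10\epsilon.\end{cases}$$

In both cases

$$|U\cap T|\le20\epsilon n. \tag{3}$$

Call $(F,X,U)$ the *pattern* of $\delta$. It is determined by $L$, $X$, $H$ and $U$. The set $L$ is an initial segment of $N$, and $U$ is the intersection of $N'$ with an initial segment. Also $|H|\le2/\gamma$, and $|X|\le1/\gamma$ by (1). So at most $(n+1)^{2+3/\gamma}$ patterns occur as $\delta$ varies.

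Each pattern defines a distribution $\nu$ on configurations. Install all of $F$ and none of $X$. Independently, install each service of $U$ with probability $y'$ and each service of $N'\setminus U$ with probability $y$. We will bound from below the probability under $\nu$ of

$$\mathcal G=\{S\mid Q(S,\delta)\ge(\tfrac12+\epsilon)w\}.$$

*A biased distribution.* Let $\mu$ be obtained from $\nu$ by raising the probabilities on $U\cap T$ from $y'$ to $y$. Draw $S$ from $\mu$. Allocate $yx_j$ to each $j\in F$ and $x_j$ to each $j\in S\cap N'$.

The profit of this allocation has mean $yw$ and variance at most $\frac14\sum_{j\in N'}(q_jx_j)^2\le\gamma w^2/4$. By Chebyshev's inequality, it is below $(y-\epsilon)w$ with probability at most $1/16$.

The allocation is feasible if

$$W=r(S\cap N')+x(S\cap N')+y\,x(F)$$

is at most $s'$. The last two terms together have mean $y\,x(T)\le y(1-A)s'$. If $A\ge10\epsilon$, then

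$$E[W]\le y(2-A)s'\le(1+4\epsilon-A/2)s'\le(1-\epsilon)s'.$$

If $A<10\epsilon$, then $r(N'\setminus U)\le s'/2$. Using $y-y'=10\epsilon\le y$ we get

$$E[W]\le\big(y'+10\epsilon(\tfrac12+A)+y(1-A)\big)s'\le(y'+y+5\epsilon)s'=(1-\epsilon)s'.$$

Moreover,

$$\operatorname{Var}W\le\tfrac14\sum_{j\in N'}(r_j+x_j)^2\le\tfrac14(2\gamma c)(2s')\le\gamma s'^2.$$

So $W>s'$ has probability at most $1/4$. It follows that $\mu(\mathcal G)\ge1/2$.

*Removing the bias.* Since $y'(1-y')\ge3/16$, (3) gives

$$\sum_{S:\,\nu(S)>0}\frac{\mu(S)^2}{\nu(S)}=\Big(1+\frac{(10\epsilon)^2}{y'(1-y')}\Big)^{|U\cap T|}\le e^{11000\epsilon^3n}.$$

The Cauchy–Schwarz inequality now yields $\nu(\mathcal G)\ge\frac14e^{-11000\epsilon^3n}$.

For each pattern, draw $\lceil4\ln(1/\epsilon)\,e^{11000\epsilon^3n}\rceil$ configurations independently from its distribution $\nu$. The logarithm of their total number is at most

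$$(2+12\epsilon^{-2})\ln(n+1)+11000\epsilon^3n+\ln(5\ln(1/\epsilon))\le\ln m.$$

For each $\delta$, one of them lies in $\mathcal G$ with probability at least $1-\epsilon$. Hence $\pi^m\ge(1-\epsilon)(\frac12+\epsilon)\pi^{\rm WS}\ge\pi^{\rm WS}/(2-\epsilon)$. $\square$

Theorem 3 shows that $\ln(m+1)\ge\epsilon^3n/1728$ is necessary for the same guarantee.

**Corollary 2** *Let $0<\epsilon\le1/32$, and let $n$ be sufficiently large in terms of $\epsilon$. The least number of bits that guarantees ratio $2-\epsilon$ on all instances with $n$ services satisfying Assumption 1 is $\Theta(\epsilon^3n)$. The implied constants are absolute.*

## 5 When the services do not all fit

We now drop Assumption 1. Define

$$\kappa_1=4,\qquad\kappa_m=\frac2{\sqrt{m-1}}\quad(2\le m\le5),\qquad\kappa_m=1\quad(m>5).$$

### 5.1 A lower bound and long signals

**Proposition 2** *For all $m\ge1$ and $\rho\ge1$, $\Gamma_m(\rho)\ge\max\{\rho+1,\ \kappa_m\rho\}$.*

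**Proof** Use the services of the spread instance with $K=d^2$, and let $d\to\infty$. With probability $1-\theta$, draw a scenario of that instance. With probability $\theta$, give demand 1 to one uniformly chosen service and none to the others. Then $\pi^{\rm WS}\ge1-o(1)$.

Consider $m$ configurations with $B_i=r(S_i)\le1$. Configuration $i$ contains a fraction $B_i/\rho$ of the services. By (2) and Lemma 2, the expected profit is at most

$$\frac\theta\rho\sum_iB_i(1-B_i)+(1-\theta)\max_i\min\Big\{\frac{B_i}\rho,\,1-B_i\Big\}+o(1). \tag{4}$$

For $\theta=0$ this is at most $1/(\rho+1)+o(1)$, which also settles $m\ge5$. For $m=1$ and $\theta=1$ it is at most $1/(4\rho)+o(1)$.

For $2\le m\le4$, take $\theta=1/\sqrt{m-1}$ and let $B=\max_iB_i$. Apart from the vanishing term, $\rho$ times (4) is at most

$$\theta\,\frac{m-1}4+B-\theta B^2\le\theta\,\frac{m-1}4+\frac1{4\theta}=\frac1{\kappa_m}.\qquad\square$$

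The bound $\rho+1$ is the true limit for long signals. The proof groups small services into blocks, as in the round and partition heuristic of [8].

**Theorem 5** *For every $\rho\ge1$, $\displaystyle\lim_{m\to\infty}\Gamma_m(\rho)=\rho+1$.*

**Proof** Fix $\gamma>0$ and call $j$ large if $r_j>\gamma$. Group the other services into blocks with total requirement at most $2\gamma$, so that all blocks but one have requirement above $\gamma$. Take as configurations all unions of blocks and large services. There are at most $2^{\rho/\gamma+1}$ of them.

Fix $\delta$, and let $u$ and $v$ be the demand met and the profit earned by $x$ on the blocks. Give each block $J$ the weight $r(J)+x(J)$. These weights add up to at most $\rho+u$.

With free capacity $C\le1$, the blocks can earn at least $v(C-2\gamma)/(\rho+u)$. This is trivial if $C\le2\gamma$. Otherwise, fill a fractional knapsack of size $C-2\gamma$ with blocks, in order of profit per unit weight. At most one block is fractional. Install that block completely, using at most $2\gamma$ extra capacity, and meet the corresponding fraction of its allocation.

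We may install no large service, and take $C=1$. We may also install the large services of $T$, serve them according to $x$, and take $C=u$. Averaging these options with weights $\rho/(\rho+1)$ and $1/(\rho+1)$ gives profit at least

$$\frac{w-v}{\rho+1}+\frac v{\rho+u}\Big(\frac{\rho+u}{\rho+1}-2\gamma\Big)\ge\Big(\frac1{\rho+1}-2\gamma\Big)w.$$

Let $\gamma\to0$ and apply Proposition 2. $\square$

### 5.2 Five signal values

For large $\rho$, the bound $\kappa_m\rho$ is asymptotically exact. The construction follows (4). One configuration handles demand that is spread out. Each of the others uses half the capacity for installation and keeps half for a single large peak. We first treat services of comparable size.

**Lemma 3** *Let $m\le5$, $0<\epsilon<1/4$, $\gamma=\epsilon^5/10$ and $R\ge R_0=8/(\gamma\epsilon)$. Suppose that $r(N)\le R$ and that one of the following holds:*

*(a) $r_j\le\gamma$ for all $j$;*

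*(b) for some $\bar r\le\frac12$, $\ \max\{\gamma,\ \bar r/(1+\epsilon)\}<r_j\le\bar r$ for all $j$;*

*(c) $r_j>\frac12$ for all $j$.*

*Then $\pi^m\ge(1-4\epsilon)\,\pi^{\rm WS}/(\kappa_mR)$.*

**Proof** (a) Let $B_1=\frac12$ if $m=1$, and $B_1=(1-\epsilon)\sqrt{m-1}/2$ otherwise. Let $B_i=\frac12$ for $2\le i\le m$. Then $1-B_i\ge\epsilon$ for all $i$, and

$$\min\Big\{B_1,\ \sum_iB_i(1-B_i)\Big\}\ge\frac{1-\epsilon}{\kappa_m}. \tag{5}$$

For $m\ge2$, (5) follows from $(m-1)/4\ge B_1^2$.

Independently for each service, put it in $S_i$ with probability $B_i/R$, for $i=1,\dots,m$, and in no configuration with the remaining probability. A service is thus drawn into some configuration with probability at most $3/R$.

Fix $\delta$. Call $j$ heavy if $x_j>\gamma$, and light otherwise. There are at most $1/\gamma$ heavy services. Let $\mathcal E_j$ be the event that

- no heavy service other than $j$ is drawn;
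- $x(S_1\setminus\{j\})\le\epsilon^2$;
- $r(S_i\setminus\{j\})\le B_i+\epsilon^2$ for every $i$.

This event is independent of the placement of $j$. Each $r(S_i\setminus\{j\})$ has mean at most $B_i$ and variance at most $\gamma$. By the inequalities of Markov and Chebyshev, $\mathcal E_j$ fails with probability at most

$$\frac3{\gamma R}+\frac1{\epsilon^2R}+\frac{5\gamma}{\epsilon^4}\le\epsilon.$$

Suppose that $\mathcal E_j$ holds and $j\in S_i$. The capacity left by $S_i$ is at least

$$1-B_i-2\epsilon^2\ge(1-2\epsilon)(1-B_i)\ge2\epsilon^2.$$

If $j$ is heavy, we can serve the fraction $(1-2\epsilon)(1-B_i)$ of $x_j$. If $j$ is light and $i=1$, then $x(S_1)\le2\epsilon^2$, so all of $x$ on $S_1$ can be served. Therefore

$$\max_iQ(S_i,\delta)\ge\sum_{j\text{ heavy}}\sum_i\mathbf 1[\mathcal E_j,\,j\in S_i]\,(1-2\epsilon)(1-B_i)\,q_jx_j+\sum_{j\text{ light}}\mathbf 1[\mathcal E_j,\,j\in S_1]\,q_jx_j.$$

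Here we used that a nonzero term for a heavy service makes all other terms zero. By (5), the expectation is at least $(1-\epsilon)^2(1-2\epsilon)w/(\kappa_mR)$, which suffices.

(b) Let $k\ge1$ be an integer nearest to $1/(2\bar r)$. Then $k\bar r\le1$ and

$$k\bar r(1-k\bar r)\ge\frac{1-\bar r^2}4\ge\frac{1-\bar r}4.$$

Add dummy services until there are $n'=\lfloor(1+\epsilon)R/\bar r\rfloor\ge R/\bar r$ services. Draw $m$ disjoint sets of $k$ services uniformly at random.

Fix $\delta$ and $j\in T$. Service $j$ is drawn with probability $mk/n'$. Since $|T|\le1/\gamma$, the conditional probability that another member of $T$ is also drawn is at most $mk/(\gamma n')\le m/(\gamma R)\le\epsilon$.

We have $x_j\le1-r_j\le(1+\epsilon)(1-\bar r)$, and the configuration containing $j$ leaves capacity at least $1-k\bar r$. The events that $j$ is the only member of $T$ drawn are disjoint for different $j$. So the expected profit is at least

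$$(1-\epsilon)\,\frac{mk\bar r}{(1+\epsilon)R}\cdot\frac{1-k\bar r}{(1+\epsilon)(1-\bar r)}\,w\ \ge\ (1-3\epsilon)\frac m{4R}\,w.$$

This suffices because $m/4\ge1/\kappa_m$.

(c) There are at most $2R$ services, and $T$ consists of one of them. Use $\min\{m,n\}$ distinct random singletons. They earn at least $mw/(2R)$ in expectation. $\square$

**Theorem 6** *For every $m\ge1$, $\displaystyle\lim_{\rho\to\infty}\Gamma_m(\rho)/\rho=\kappa_m$.*

**Proof** Proposition 2 gives the lower bound. For the upper bound we may assume $m\le5$, since $\pi^m$ is non-decreasing in $m$.

Fix $0<\epsilon<1/4$. Partition the services into classes $N_1,\dots,N_I$, each satisfying one of the conditions of Lemma 3, where $I$ depends only on $\epsilon$. Let $\pi_i^{\rm WS}$ and $\pi_i^m$ refer to the instance restricted to $N_i$. A feasible solution remains feasible when restricted to a class, so $\pi^{\rm WS}\le\sum_i\pi_i^{\rm WS}$. Also $\pi_i^m\le\pi^m$.

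Applying Lemma 3 with $R=r(N_i)+R_0$ gives

$$\pi^{\rm WS}\le\frac{\kappa_m(\rho+IR_0)}{1-4\epsilon}\,\pi^m.$$

Let $\rho\to\infty$, and then $\epsilon\to0$. $\square$

## 6 Conclusions

We have measured how much of the wait-and-see profit a best signal with $m$ values can guarantee. The worst-case ratios are as follows.

| Signal values $m$ | 1 | 2 | 3 | 4 | any fixed $m\ge5$ |
|---|---|---|---|---|---|
| All services fit (exact) | $4$ | $2$ | $2$ | $2$ | $2$ |
| $r(N)\le\rho$ (leading term as $\rho\to\infty$) | $4\rho$ | $2\rho$ | $\sqrt2\,\rho$ | $2\rho/\sqrt3$ | $\rho$ |

In both regimes a very short signal gives essentially the same guarantee as any signal of fixed length. When all services fit, one bit and a random partition suffice, and a constant improvement takes a number of bits linear in the number of services.

Two questions remain. We have not determined $\Gamma_m(\rho)$ for fixed $m$ and fixed $\rho>1$. We also do not know whether the dependence on $\epsilon$ in Theorem 2, where the number of scenarios is the parameter, is best possible.

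## References

[1] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55:2751–2766, 2010.

[2] J.R. Birge and F.V. Louveaux. *Introduction to Stochastic Programming*. Springer, New York, 1997.

[3] H.-J. Böckenhauer, D. Komm, R. Královič, and P. Rossmanith. The online knapsack problem: advice and randomization. *Theoretical Computer Science*, 527:61–72, 2014.

[4] C. Buchheim and J. Pruente. K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277:953–963, 2019.

[5] T.M. Cover and J.A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[6] F. Donnini, M. De Santis, and J. Kurtz. K-adaptability for two-stage stochastic optimization. Preprint, Optimization Online, 2025.

[7] S. Dughmi, N. Immorlica, and A. Roth. Constrained signaling in auction design. In *Proceedings of SODA*, 2014. arXiv:1302.4713.

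[8] S. Dye, L. Stougie, and A. Tomasgard. The stochastic single resource service-provision problem. SPOR-Report 2003-13, Technische Universiteit Eindhoven, 2003.

[9] U. Feige, V.S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40:1133–1153, 2011.

[10] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51:263–280, 2004.

[11] E. Malaguti, M. Monaci, and J. Pruente. K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595, 2022.
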